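# Misra–Gries and Frequent Directions Are Optimal Deterministic Algorithms on Zipfian Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Aamand, Chen, Gollapudi, Silwal and Wu (ICLR'25) determined the weighted error of Misra–Gries and Frequent Directions on Zipfian data, and showed that perfect predictions reduce it by two logarithmic factors. Their lower bounds concern those particular algorithms. This leaves open whether a better deterministic algorithm could obtain some of the gain without predictions.

We show that it cannot. For sketch sizes $(\ln d)^{10}\le m\le d^{1-\varepsilon}$, all four of their bounds are optimal, up to constant factors, among all deterministic one-pass algorithms. No factor is lost to the word size. The algorithm may use any estimator, and it only has to work on inputs that follow Zipf's law within a factor $1+\eta$, for any fixed $\eta>0$. Predictions therefore improve deterministic algorithms by a factor of $\Theta(\ln m\cdot\ln d)$, for both elements and directions.

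## 1 Introduction

Learning-augmented streaming algorithms use a predictor to decide which parts of the input deserve memory. Hsu et al. (2019) proposed the standard benchmark for them: frequencies follow Zipf's law, and the error on each element is weighted by its frequency. Aamand et al. (2025) extended this benchmark to matrices. They analyzed the deterministic Misra–Gries (1982) and Frequent Directions (Ghashami et al., 2016) algorithms, with and without predictions.

In this work, we ask how far their bounds can be improved by an arbitrary deterministic algorithm. There are three obstacles to a matching lower bound. First, predictions save only logarithmic factors, so a bound that is tight up to the word size misses much of the effect. Second, the algorithm may behave arbitrarily on inputs that are not Zipfian, so both inputs that it confuses must be Zipfian. Third, weighted error is an average, so these inputs must differ on polynomially many heavy queries at once. We give one construction that overcomes all three.

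| Problem and memory | Predictions? | Optimal deterministic error | Attained by | Lower bound |
|---|---|---|---|---|
| Elements, $m$ words | No | $\Theta\big(\frac{\ln m}{\ln d}\cdot\frac nm\big)$ | Misra–Gries | Theorem 3.3 |
| Elements, $m$ words | Yes | $\Theta\big(\frac1{(\ln d)^2}\cdot\frac nm\big)$ | Learned Misra–Gries | Theorem 3.5 |
| Directions, $md$ words | No | $\Theta\big(\frac{\ln m}{\ln d}\cdot\frac{\lVert A\rVert_F^2}m\big)$ | Frequent Directions | Theorem 3.4 |
| Directions, $md$ words | Yes | $\Theta\big(\frac1{(\ln d)^2}\cdot\frac{\lVert A\rVert_F^2}m\big)$ | Learned Frequent Directions | Theorem 3.5 |

*Table 1: Weighted error on Zipfian inputs for $(\ln d)^{10}\le m\le d^{1-\varepsilon}$. The upper bounds are due to Aamand et al. (2025).*

**Our Contributions**

- We prove that Misra–Gries is optimal among deterministic algorithms without predictions, including every logarithmic factor.
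- We prove the same for Frequent Directions. The competing algorithm may overestimate, and it need not output a sketch matrix.
- We show that both learned variants are optimal among deterministic algorithms with a perfect oracle. Matching them deterministically without an oracle takes $\Theta(\ln m\cdot\ln d)$ times more memory.

**Related Work** Berinde et al. (2010) proved tail guarantees for Misra–Gries and a lower bound for counter-based algorithms. Kamath, Price and Woodruff (2021) proved deterministic lower bounds under a power-law promise by planting one element in many players' inputs. Their bounds are tight up to a logarithmic factor. Wang (2024) showed that the logarithmic word size of Misra–Gries is necessary. His argument assumes correctness on all inputs and produces an error on a single element. The matrix lower bounds of Ghashami et al. (2016) concern worst-case inputs and are tight up to the word size.

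Our proof borrows three ideas. Adding information costs over time scales comes from Braverman, Garg and Woodruff (2020) and Braverman and Zamir (2025). Splicing pieces of stream that connect the same memory states is the usual rectangle argument; see Chakrabarti and Kale (2016). The change of measure in Appendix B is the size-biasing method for branching processes (Lyons, Pemantle and Peres, 1995).

**Organization** Section 2 fixes the model. Section 3 presents the construction and the theorems. Appendices A–C contain the full proofs.

## 2 Preliminaries

**Frequency Estimation.** The input is a stream of $n$ elements of $[d]$, with frequencies $f(i)$. The weighted error of estimates $\tilde f$ is
$$\mathcal{E}rr=\sum_i \frac{f(i)}n\,|f(i)-\tilde f(i)|.$$

**Direction Frequency.** The input is a stream of vectors in $\mathbb R^d$, the rows of a matrix $A$ with singular values $\sigma_i$ and right singular vectors $v_i$. A query is a direction $\pm v$, and
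$$\mathcal{E}rr=\sum_i\frac{\sigma_i^2}{\|A\|_F^2}\,|\sigma_i^2-\tilde f(v_i)|.$$

**Zipfian Inputs.** Fix $\eta\in(0,1)$. A stream is *Zipfian* if its $i$-th largest frequency lies between $\lceil N/i\rceil$ and $(1+\eta)\lceil N/i\rceil$ for all $i\in[d]$, where $d\le N\le d^{O(1)}$. A matrix is Zipfian if $N/i\le\sigma_i^2\le(1+\eta)N/i$ for all $i\in[d]$, where $N>0$. Both $n$ and $\|A\|_F^2$ are then $\Theta(N\ln d)$.

**Algorithms.** A deterministic algorithm with $S$ bits has at most $2^S$ states, an arbitrary transition rule, and an arbitrary rule for answering queries from its final state. It may depend on $d,m,N,\eta$. A word has $\Theta(\ln d)$ bits. A *perfect oracle* reveals the top $m$ elements or directions in advance, and we do not charge memory for this information.

Throughout, $\varepsilon>0$ is fixed, $d$ is large, and
$$(\ln d)^{10}\le m\le d^{1-\varepsilon}.$$
Implicit constants may depend on $\eta$, $\varepsilon$ and the constant in the memory bound.

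**Upper Bounds.** In this range, the bounds of Aamand et al. (2025) are $O(N\ln m/m)$ without predictions and $O(N/(m\ln d))$ with them. The factor $1+\eta$ changes only the constants in their proofs. For inputs with $d^{O(1)}$ rows, rounding the Frequent Directions sketch to $O(\ln d)$ bits per entry adds negligible error.

**A Weak Norm.** For a positive semidefinite matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put $[X]_p=\max_j(p+j)\lambda_j$ and $[X]=[X]_0$. We treat a nonnegative vector as a diagonal matrix. Then $[X]_p\le p\|X\|+\operatorname{tr}X$, and
$$\sqrt{[X+Y]_p}\le\sqrt{[X]_p}+\sqrt{[Y]_p}.\tag{1}$$
Indeed, Weyl's inequality $\lambda_j(X+Y)\le\lambda_s(X)+\lambda_{j+1-s}(Y)$ with $s=\lceil tj\rceil$ gives $[X+Y]_p\le [X]_p/t+[Y]_p/(1-t)$. Now optimize over $t\in(0,1)$.

**Standard Facts.** Information is measured in nats.

- **(F1)** If the law of $\xi\in\{\pm1\}^K$ has divergence $D$ from uniform, then $\|\mathbb E\xi\|^2\le2D$. This is Pinsker's inequality summed over coordinates.
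- **(F2)** A law on $[R]^K$ with divergence $D$ from uniform can be coupled with the uniform law at expected Hamming distance at most $\sqrt{KD/2}$ (Marton, 1986).
- **(F3)** A sum of $g$ independent, centered, symmetric $d\times d$ matrices of norm at most 1 has expected norm $O(\sqrt{g\ln d})$ (Tropp, 2012, Theorem 1.3).
- **(F4)** For $k\le d$, a $k\times d$ matrix with independent centered $\sigma$-subgaussian entries has norm $O(\sigma\sqrt d)$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.4.5).

## 3 Cascades and Witnesses

We run the algorithm on a random stream that fluctuates at $H=\Theta(\ln d)$ time scales. It can devote only about $S/H$ bits to a typical scale. We then resample what it has forgotten, in a way that favors hidden targets and preserves the final state.

**Cascades.** Take an ordered tree of depth $H$ whose depth-$j$ nodes have $B_j$ children. We write $B_u$ for the number of children of $u$. Each internal node has an independent uniform sign vector $\xi_u\in\{\pm1\}^K$.

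Each node has a value $z_u\in\mathbb R^K$, and the value at the root is fixed. A step vector $\delta_u$ is determined by $z_u$ and the depth of $u$. The last child of $u$ inherits the value $z_u$. Every other child receives
$$z_u^+=z_u+\delta_u\circ\xi_u,$$
where $\circ$ is the coordinatewise product.

There may also be an independent random label $y$ with finitely many values. From left to right, each leaf emits a piece of input determined by its value and $y$. The algorithm starts in a fixed state, and $q_u$ denotes its state after the last leaf under $u$.

**Views and Plants.** Let $u_0,\dots,u_H$ be an independent uniform root-to-leaf path, and write $z_j=z_{u_j}$ and $\xi_j=\xi_{u_j}$. Reveal information in the order
$$\mathcal F_0=(y,q_{u_0}),\qquad \mathcal G_j=\big(\mathcal F_j,\xi_j,(q_c)_{c\text{ child of }u_j}\big),\qquad \mathcal F_{j+1}=(\mathcal G_j,u_{j+1}).$$
We call $\mathcal F_H$ the *view*. A *plant* is a finite random variable $\Psi$, generated from the view and fresh randomness, such that for every $j$ the node $u_{j+1}$ is a uniform child of $u_j$ given $(\mathcal G_j,\Psi)$. A function of a plant is a plant.

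A plant is defined along one path. The first lemma realizes it along all paths at once.

**Lemma 3.1 (Witnesses).** *For every plant $\Psi$ there is a random assignment of signs and states to the whole tree, called its witness, with two properties.*

1. *The plant and the view along an independent uniform path have their original joint law.*
2. *The emitted stream takes the algorithm to the state $q_{u_0}$ recorded at the root.*

The second lemma bounds what the recorded states reveal about later steps.

**Lemma 3.2 (Forgetting).** *Let $\gamma\ge1$ and suppose $B_j\ge2\gamma$ for all $j$. Let $\omega_u\in\mathbb R^K_{>0}$ be determined by $z_u$. Suppose that*
$$B_w\,\delta_w(a)^2\le\min(\gamma^s,H)\,\omega_c(a)$$
*for all $a\in[K]$, whenever the internal node $w$ is $s\ge0$ levels below $c$. Let $\Psi$ be a plant with at most $\exp(S/H^4)$ values, and put*
$$b_j=\mathbb E[z_H\mid\mathcal F_j,\Psi]-z_j,\qquad E_j=\mathbb E\sum_a \frac{b_j(a)^2}{\omega_{u_j}(a)}.$$
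*Then $E_H=0$, and*
$$\text{(a) }\sum_{j<H} \frac{I(\xi_j;\mathcal F_j)}{B_j}\le S,\qquad \text{(b) }\sum_{j<H}E_j\le64S,\qquad \text{(c) }E_j\le\frac{8S}{B_j}+\frac{2S}H.$$

### 3.1 Theoretical Analysis

**Theorem 3.3 (Optimality of Misra–Gries).** *Every deterministic algorithm with $O(m)$ words and no predictions has, on some Zipfian stream,*
$$\mathcal{E}rr\in\Omega\left(\Big(\ln\frac m{\ln\frac{2d}m}\Big)\cdot\frac{\ln\frac dm}{(\ln d)^2}\cdot\frac nm\right)=\Omega\Big(\frac{N\ln m}m\Big).$$

*Proof Sketch.* The coordinates are the arrival rates of $K=\Theta(S)$ elements, and they evolve like critical branching processes. A typical element has constant average rate, but at each leaf about $K/H$ elements have rate of order $H$. We plant $m^{\Omega(1)}$ targets, each of which has this high rate on a constant fraction of the leaves. This recovers the word size. Concatenating cascades with weights $1,\frac12,\frac13,\dots$ gives the targets another factor $\ln d$ and keeps the other elements below the Zipf profile. Placing the targets at top ranks gives the factor $\ln m$. See Appendix B. $\square$

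**Theorem 3.4 (Optimality of Frequent Directions).** *Every deterministic algorithm with $O(md)$ words and no predictions has, on some Zipfian matrix with at most $2d$ rows,*
$$\mathcal{E}rr\in\Omega\left(\Big(\ln\frac m{\ln\frac{2d}m}\Big)\cdot\frac{\ln\frac dm}{(\ln d)^2}\cdot\frac{\|A\|_F^2}m\right)=\Omega\Big(\frac{N\ln m}m\Big).$$

*Proof Sketch.* The values are $\Theta(m)\times d$ matrices performing a branching random walk. Each level of the tree supplies one dyadic range of a Zipfian spectrum. The witness aligns a small group of rows across each level. For a random group, the remaining rows stay nearly orthogonal, which preserves the spectral decay. See Appendix C. $\square$

**Theorem 3.5 (Optimality of the Learned Algorithms).** *With a perfect oracle and the same memory bounds, every deterministic algorithm for either problem has error $\Omega(N/(m\ln d))$ on some Zipfian input.*

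**Comparison with Previous Work.** By Theorem 3.3, a deterministic algorithm without predictions needs $\Omega(m\ln m\ln d)$ words to match learned Misra–Gries with $m$ words. In contrast, Schmierer and Bercea (2026) show that $O(m\ln m)$ words suffice for a randomized algorithm under the exact Zipf law.

Aamand et al. (2025) observed that determinism costs essentially nothing when predictions are available. Without predictions it has a provable cost. CountSketch has expected error $O(N/m)$ (Aamand et al., 2023), a bound that needs only upper bounds on the frequencies. Theorem 3.3 rules this out for every deterministic algorithm.

**Scope.** The slack $\eta$ can be any positive constant. We do not treat $\eta=0$ or sketch sizes outside the stated range, and we have not optimized constants. As in the original model, matrix rows are real vectors.

# Appendix

## A Missing Proofs for Cascades

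**Proof of Lemma 3.1.** Draw $(\mathcal F_0,\Psi)$ from its original law. Then proceed from the root downwards. At a depth-$j$ node, draw its signs and its children's end states from their conditional law given $\Psi$ and that node's history $\mathcal F_j$. Use independent randomness at different nodes.

In the original experiment, the next node is uniform given $(\mathcal G_j,\Psi)$. The same holds for an independent path through the witness. Property 1 follows by induction on $j$.

In particular, the view of every leaf occurs in some true run. The piece emitted by that leaf therefore takes its recorded start state to its recorded end state. Consecutive leaves agree on the state between them, because it is recorded at their lowest common ancestor. Property 2 follows. $\square$

We will also use that, in this construction, disjoint subtrees are independent given $\Psi$ and the data above them.

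**Proof of Lemma 3.2.** Let $\mathrm{wt}(u)$ be the probability that the path visits $u$. Let $\mathcal P_w$ consist of $y$ and the signs preceding $w$ in preorder. For an internal node $w$ in the subtree of $c$, put
$$\iota(w,c)=I(\xi_w;q_c\mid\mathcal P_w).$$
The chain rule gives $\sum_w\iota(w,c)\le S$. The *head* of $u$ consists of $u$ and the internal nodes in the subtrees of its non-last children. Put $D(u)=\sum_{w\in\mathrm{head}(u)}\iota(w,u)$.

*Step 1: all scales share the memory.* Fix a leaf $t$, and consider the nodes $u$ for which $t$ lies in the subtree of the last child of $u$. Their heads are disjoint, and the signs in these heads affect no leaf after $t$. Let $\mathcal R$ denote all the other signs. Each such $q_u$ is a function of $(q_t,y,\mathcal R)$. Hence, for $w\in\mathrm{head}(u)$,
$$\iota(w,u)\le I(\xi_w;q_t\mid\mathcal P_w,\mathcal R).$$
By the chain rule, the right-hand sides sum to at most the entropy of $q_t$, which is at most $S$. Averaging over $t$ gives
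$$\sum_u x(u)^2\le S,\qquad\text{where }x(u)=\sqrt{\mathrm{wt}(u)D(u)/B_u}.\tag{2}$$

*Step 2: one sign vector.* Fix the whole path, let $c=u_j$, and let $w=u_{j+s}$ be internal. The label, the signs in $\mathcal F_j$, and the states in $\mathcal F_j$ that precede $c$ are determined by $\mathcal P_w$. The remaining states in $\mathcal F_j$ are determined by $q_c$, $\mathcal P_w$ and the signs after the subtree of $c$. Those signs are independent of $(\xi_w,q_c,\mathcal P_w)$. Therefore
$$I(\xi_w;\mathcal F_j\mid\mathcal P_w)\le\iota(w,c).$$
Taking $w=c$ and using (2) proves (a).

Revealing $\Psi$ adds at most $h=S/H^4$ to this information. By (F1), for every fixed path through $w$,
$$\mathbb E\,\big\|\mathbb E[\xi_w\mid\mathcal P_w,\mathcal F_j,\Psi]\big\|^2\le2(\iota(w,c)+h).\tag{3}$$

*Step 3: summation.* Define $\|v\|_c^2=\mathbb E[\sum_av(a)^2/\omega_c(a)\mid u_j=c]$. Given $(\mathcal F_j,\Psi)$, the rest of the path is uniform. So on the event $u_j=c$,
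$$b_j=\sum_w\frac{\mathrm{wt}(w)}{\mathrm{wt}(c)}\,\mu_w.$$
Here $\mu_w$ is the mean increment of the value at $w$, given $\mathcal F_j$, $\Psi$ and the event that the path visits $w$. Given $u_j=c$, this event does not change the law of $(\mathcal F_j,\Psi)$.

The vector $\delta_w$ is determined by $\mathcal P_w$. Jensen's inequality and (3) therefore give
$$\|\mu_w\|_c^2\le2\min(\gamma^s,H)\,(\iota(w,c)+h)/B_w,$$
where $s$ is the depth of $w$ below $c$. By the triangle inequality and $H\sqrt{Hh}=\sqrt{S/H}$,
$$\|b_j\|_c\le\sum_w\frac{\mathrm{wt}(w)}{\mathrm{wt}(c)}\sqrt{\frac{2\gamma^s\iota(w,c)}{B_w}}+\sqrt{S/H}.\tag{4}$$
For any internal $u$, with $s$ now measured from $u$,
$$\sum_{w\text{ in the subtree of }u}\Big(\frac{\mathrm{wt}(w)}{\mathrm{wt}(u)}\Big)^2\frac{\gamma^s}{B_w}\le\sum_{s\ge0}\frac{\gamma^s}{B_u(2\gamma)^s}=\frac2{B_u}.\tag{5}$$
By Cauchy–Schwarz, the sum in (4) is at most $2\sqrt{S/B_j}$. This proves (c).

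For (b), let $c=c_0,c_1,\dots$ be the chain of internal last children. These nodes have the same end state, and their heads partition the internal nodes in the subtree of $c$. Apply Cauchy–Schwarz and (5) to each head separately. Since $\mathrm{wt}(c_i)\le(2\gamma)^{-i}\mathrm{wt}(c)$, we get
$$\sqrt{\mathrm{wt}(c)}\,\|b_j\|_c\le2\sum_{i\ge0}2^{-i/2}x(c_i)+\sqrt{\mathrm{wt}(c)S/H}.$$
Take the $\ell_2$ norm over all internal $c$. Each map $c\mapsto c_i$ is injective, and $\sum_c\mathrm{wt}(c)=H$. By (2), $(\sum_jE_j)^{1/2}\le7\sqrt S+\sqrt S$. $\square$

## B Analysis of Frequency Estimation

We may assume $S=\Theta(m\ln d)$. For an absolute integer constant $C_0\ge1$ chosen below, set
$$K=C_0S,\quad R=\lfloor d/K\rfloor,\quad H=\lfloor(\ln R)/8\rfloor,\quad T=\lfloor R^{1/3}\rfloor,\quad r=\lfloor S/(\ln d)^5\rfloor.$$
Then $H$ and $\ln T$ are $\Theta(\ln d)$, and $\ln r=\Omega(\ln m)$. We identify $[K]\times[R]$ with a subset of $[d]$.

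### B.1 A Cascade of Arrival Rates

Let $B_j=\lceil4H/(j+1)\rceil$, so that $4\le B_j\le5H/(j+1)$. The number of leaves is $L\le(5e)^H\le R^{1/3}$.

At the root, every coordinate equals 2. Call coordinate $a$ *active* at $u$ if $1<z_u(a)<H$ and $\sum_{a'}z_u(a')\le4K$. Set
$$\delta_u(a)=\begin{cases}\sqrt{z_u(a)/B_u}&\text{if $a$ is active at $u$},\\0&\text{otherwise.}\end{cases}$$
Inactive coordinates stay inactive, and each step changes a coordinate by at most half its value. Hence $\frac12\le z_u(a)\le\frac32H$ and $\sum_az_u(a)\le6K$. Lemma 3.2 applies, with $\gamma=2$ and $\omega_u=z_u$, to every plant with at most $d^r$ values.

The label $y$ is uniform on $[R]^K$. At *scale* $\mu$, a leaf with value $z$ emits $\lfloor\mu z(a)\rfloor$ copies of the element $(a,y_a)$ for each $a$.

**Lemma B.1.** *For $1\le J\le H$, each coordinate is active at $u_J$ with probability at most $640H/J^2$. Moreover, with $\beta=1/2560$,*
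$$\mathbb E\sum_az_H(a)\,\mathbf 1[z_H(a)\ge\beta H]\ge K/2.$$

*Proof.* Let $v_j=1+\frac1{16}\sum_{j\le i<J}1/B_i$. Then $v_J=1$ and $v_0\ge J^2/(160H)$. We claim that
$$\phi_j=\mathbf 1[a\text{ active at }u_j]\cdot\big(1-(1-z_j(a)/v_j)_+^2\big)$$
is a supermartingale for $j\le J$. Only the case of an active coordinate with $z=z_j(a)<v_j$ needs checking. Put
$$x=1-\frac z{v_j},\qquad \sigma^2=\frac z{B_jv_{j+1}^2}\le1,\qquad \tau=\frac z{v_{j+1}}-\frac z{v_j}\le\frac{\sigma^2}{16}.$$
Then $1-z_{j+1}(a)/v_{j+1}=x+\zeta\sigma-\tau$, where $\zeta\in\{0,\pm1\}$ is symmetric and $\Pr[\zeta=1]\ge3/8$. We have $(x+\zeta\sigma)_+^2\ge x^2+2x\zeta\sigma$, with an extra $\sigma^2$ when $\zeta=1$. Subtracting $\tau$ inside the square lowers it by at most $4\tau$. Thus
$$\mathbb E(x+\zeta\sigma-\tau)_+^2\ge x^2+\tfrac38\sigma^2-4\tau\ge x^2,$$
which proves the claim. The probability of being active at $u_J$ is $\mathbb E\phi_J\le\phi_0\le4/v_0\le640H/J^2$.

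The total $\sum_az_H(a)$ has mean $2K$ and variance at most $\sum_j2K/B_j\le KH/2$. By Chebyshev's inequality, outcomes with total above $4K$ contribute at most $6K\cdot H/(8K)\le K/4$ to this mean. Coordinates of value at most 1 contribute at most $K$. All other coordinates below $\beta H$ are active, so they contribute at most $\beta H\cdot640K/H=K/4$. At least $K/2$ remains. $\square$

### B.2 Planting the Targets

We add targets one at a time. Each addition preserves the joint law of the view and the earlier targets exactly.

**Lemma B.2.** *There is an absolute constant $c_0>0$, independent of $C_0$, with the following property. Every plant $\Psi$ with at most $d^r$ values extends to a plant $(\Psi,a^*)$ such that $a^*$ is uniform on $[K]$, is independent of $(\mathcal F_0,\Psi)$, and satisfies $\Pr[z_H(a^*)\ge\beta H]\ge c_0$.*

*Proof.* Define, coordinatewise,
$$p_j=\mathbb E[z_H\mid\mathcal F_j,\Psi],\qquad\bar p_j=\mathbb E[z_H\mid\mathcal G_j,\Psi],\qquad M_j=2\prod_{i<j}\frac{\bar p_i}{p_i}.$$
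The sequence $M_j$ is a positive martingale for $(\mathcal F_j,\Psi)$, and $M_{j+1}$ is determined by $(\mathcal G_j,\Psi)$.

Let $P$ be the law of the view and $\Psi$. Define a law $P^*$ on the view, $\Psi$ and a coordinate $a$ by weighting $P$ with $z_H(a)/(2K)$. Under $P^*$, the ratio $\Lambda_j=M_j(a)/p_j(a)$ is a martingale with mean 1. Lemma B.1 says that $P^*[z_H(a)\ge\beta H]\ge1/4$.

*Step 1: $\Lambda_H$ is rarely small.* We have
$$2K\,\mathbb E^*[-\ln\Lambda_H]=\sum_a\mathbb E\Big[p_0(a)\ln\frac{p_0(a)}2+\sum_{j<H}p_{j+1}(a)\ln\frac{p_{j+1}(a)}{\bar p_j(a)}\Big].$$
For a positive random variable $X$ and a constant $t>0$,
$$\mathbb E\Big[X\ln\frac X{\mathbb EX}\Big]\le\mathbb E\Big[X\ln\frac Xt-X+t\Big]\le\frac{\mathbb E(X-t)^2}t.$$
Use $t=2$ for the first term. For the others, condition on $(\mathcal G_j,\Psi)$ and use $t=z_{u_j}^+(a)$.

Write $p_{j+1}-z^+_{u_j}=b_{j+1}+(z_{j+1}-z^+_{u_j})$. The second summand vanishes unless $u_{j+1}$ is the last child, which has probability $1/B_j$. Also $z_{u_j}^+\ge\frac12\max(z_j,z_{j+1})$. By Lemmas 3.2(b) and B.1,
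$$2K\,\mathbb E^*[-\ln\Lambda_H]\le4\sum_jE_j+4\sum_a\sum_{j<H}\frac{\Pr[a\text{ active at }u_j]}{B_j^2}\le256S+644K.$$
Thus $\mathbb E^*[-\ln\Lambda_H]\le450$. Since $\mathbb E^*(\ln\Lambda_H)_+\le1$, Markov's inequality gives an absolute $c_1>0$ with $P^*[\Lambda_H<c_1]\le1/16$.

*Step 2: stopping.* Stop coordinate $a$ of $M$ at the first $j$ with $M_j(a)>16p_j(a)$. Let $\tilde M_j$ be the stopped vector and $W_j$ the sum of its coordinates. Also stop all coordinates at the first $j$ with $W_j>96K$.

In a step where some coordinate moves, the stopped coordinates sum to at most $96K$. The moving ones end with sum at most $16\sum_a\bar p_j(a)\le96K$. Hence $W_j\le192K$ always.

Doob's inequality gives $P^*[\max_j\Lambda_j>16]\le1/16$ and $P[\max_jW_j>96K]\le1/48$. The marginal of $P^*$ is at most $3P$, so the second event has $P^*$-probability at most $1/16$. Therefore, with $P^*$-probability at least $\frac14-\frac3{16}=\frac1{16}$,
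$$z_H(a)\ge\beta H\quad\text{and}\quad\tilde M_H(a)=M_H(a)\ge c_1z_H(a).\tag{6}$$

*Step 3: drawing the target.* The probability vectors
$$\pi_j(a)=\frac{\tilde M_j(a)}{192K}+\frac1K\Big(1-\frac{W_j}{192K}\Big)$$
form a martingale. Draw $a^*$ from $\pi_H$, so that its law given $(\mathcal F_j,\Psi)$ is $\pi_j$.

The vector $\pi_0$ is uniform, which gives the independence claim. The vector $\pi_{j+1}$ is determined by $(\mathcal G_j,\Psi)$, so $a^*$ and $u_{j+1}$ are independent given $(\mathcal G_j,\Psi)$. Hence $(\Psi,a^*)$ is a plant. Finally, (6) gives
$$\Pr[z_H(a^*)\ge\beta H]\ge\frac{2K}{192K}\cdot\frac{c_1}{16}.\qquad\square$$

Apply Lemma B.2 $r$ times. This gives independent uniform coordinates $a_1,\dots,a_r$, jointly independent of $\mathcal F_0$.

Next we choose their labels. Since $I(y;q_{u_0})\le S$, fact (F2) lets us generate from $\mathcal F_0$ a uniform $y'\in[R]^K$ that is independent of $q_{u_0}$. In expectation it differs from $y$ in at most $K/\sqrt{2C_0}$ coordinates. Choose $C_0$ with $1/\sqrt{2C_0}\le c_0/2$, and put $\theta_\ell=(a_\ell,y'_{a_\ell})$.

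Then $\theta=(\theta_1,\dots,\theta_r)$ is a plant independent of $q_{u_0}$. Its law depends on neither the start state nor the scale. For each $\ell$,
$$\Pr\big[u_H\text{ emits at least }\lfloor\mu\beta H\rfloor\text{ copies of }\theta_\ell\big]\ge c_0/2.\tag{7}$$

### B.3 Two Zipfian Streams

**Proof of Theorem 3.3.** Let $\kappa>0$ be a small constant. Until we fix it, implicit constants do not depend on $\kappa$. Run the algorithm on $T$ independent cascades, the $t$-th at scale
$$\mu_t=\frac{\kappa N}{tKL}\ge\kappa R^{1/3}\ge1.$$
Let $s_0,\dots,s_T$ be the states at the boundaries of these blocks. Draw $\theta$ independently of them. For each $t$ independently, replace block $t$ by a witness started at $s_{t-1}$, conditioned on end state $s_t$ and plant $\theta$. Because the plant is independent of the end state, this block and $\theta$ have the joint law of Lemma 3.1 given $s_{t-1}$.

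Let $x$ be the frequency vector of the resulting stream. Build $x'$ in the same way from the same states and an independent copy of $\theta$. Both streams end in $s_T$.

*Step 1: both streams lie below the Zipf profile.* Let $\bar z_t$ be the average leaf value in block $t$. We claim that
$$\mathbb E\|\bar z_t-2\cdot\mathbf 1\|^2=O(K/H).\tag{8}$$
Condition on $\theta$ and on the histories $\mathcal F_2$ of all depth-2 nodes. Their $B_0B_1\ge8H^2$ subtrees are then independent. Every value has squared norm at most $9HK$. So $\bar z_t$ has mean squared distance $O(K/H)$ from its conditional mean.

That conditional mean is the average of $z_2+b_2$ over depth-2 nodes. We have $\mathbb E\|z_2-2\cdot\mathbf 1\|^2=O(K/H)$. Since $z_2(a)\le9/2$, Lemma 3.2(c) gives $\mathbb E\|b_2\|^2=O(K/H)$. Jensen's inequality now proves (8).

Let $y^t$ be the label of block $t$. Let $O_t$ count the coordinates $a$ with $y^t_a=y^{t'}_a$ for some $t'<t$. The label $y^t$ is uniform and independent of $s_{t-1}$, and it depends on earlier labels only through $(s_{t-1},\theta)$. Hence $I(y^t;y^{<t})\le r\ln d$. If $y^t$ were independent of $y^{<t}$, we would have $\ln\mathbb Ee^{O_t}\le2KT/R$. The variational inequality $\mathbb E_PX\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^X$ therefore gives
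$$\mathbb EO_t\le r\ln d+2KT/R=O(K/H).$$

Define $x^{(1)}$ by giving weight $3\kappa N/(tK)$ to each element first named by the label of block $t$. There are at most $K$ such elements for each $t$, so $[x^{(1)}]\le3\kappa N$. Let $x^{(2)}=(x-x^{(1)})_+$. Using $(s-3)_+\le(s-2)^2$ and $\ln T=O(H)$,
$$\mathbb E\|x^{(2)}\|_1\le\sum_{t\le T}\frac{\kappa N}{tK}\,\mathbb E\big[\|\bar z_t-2\cdot\mathbf 1\|^2+3O_t\big]=O(\kappa N).$$
The same bounds hold for $x'$. By (1), the expectation of $[x+x']$ is $O(\kappa N)$.

*Step 2: the streams differ on many targets.* Let $\varphi_{t\ell}$ be the fraction of leaves of block $t$ at which the event in (7) holds. The average of these fractions with weights proportional to $1/t$ lies in $[0,1]$ and has mean at least $c_0/2$. It is therefore at least $c_0/4$ with probability at least $c_0/4$. In that case
$$x(\theta_\ell)\ge\Delta:=\frac{c_0\beta\kappa NH\ln T}{8K}=\Omega\Big(\frac{\kappa N\ln d}m\Big).$$
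The element $\theta_\ell$ is uniform on $[K]\times[R]$ and independent of $x'$, so $\Pr[x'(\theta_\ell)>0]\le T/R$. It equals another target with probability at most $r/K$. Both probabilities are $o(1)$.

Hence, with probability at least $c_0/10$, there are at least $c_0r/10$ distinct *good* elements, on which $x\ge\Delta$ and $x'=0$. By Markov's inequality, some such outcome also has $[x+x']=O(\kappa N)$. Fix $\kappa$ small enough that this bound is at most $\eta N/2$, and fix such an outcome.

*Step 3: completing the streams.* Put the good elements in positions $2,4,6,\dots$, in decreasing order of $x+x'$. Put the other elements in the remaining positions, also in decreasing order. The $j$-th member of either list has position at most $2j$. So the element in position $i$ has $x+x'\le\eta N/i$.

For each $i$, append $\lceil N/i\rceil$ copies of the element in position $i$ to both streams. They are now Zipfian and end in the same state, so they receive the same estimates. The sum of their errors is at least
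$$\sum_{j\le c_0r/10}\frac{N/(2j)}{O(N\ln d)}\cdot\Delta=\Omega\Big(\frac{N\ln m}m\Big).\qquad\square$$

**Proof of Theorem 3.5 for Elements.** Fix the prediction $(1,\dots,m)$, and let $k=Cm$ for a large integer constant $C$. Greedy packing gives $d^{\Omega(k)}>2^S$ subsets of $\{m+1,\dots,d\}$, each of size $k$, with pairwise intersections at most $k/2$. For each subset, form a stream containing each of its elements $\lfloor\eta N/(2m+4k)\rfloor$ times. Two of these streams end in the same state.

Order the universe with $1,\dots,m$ first and the union of these two subsets next. Append the element in position $i$ exactly $\lfloor(1+\eta)\lceil N/i\rceil\rfloor$ times if $i\le m$, and $\lceil N/i\rceil$ times otherwise. Both streams are Zipfian, and the prediction is perfect for both. They differ by $\Omega(N/m)$ on at least $k$ elements, each of weight $\Omega(1/(m\ln d))$. $\square$

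## C Analysis of Direction Frequency

We may assume $S=\Theta(md\ln d)$. Let $H=\lfloor\frac\varepsilon4\log_2d\rfloor$ and $g=\lceil(\ln d)^9\rceil$. Let $k$ be the smallest multiple of $g$ with $kdH\ge C_1S$, for a large absolute constant $C_1$, and put $r=k/g$. Then $k=\Theta(m)$, $4^Hk\le d$, and $\ln r=\Omega(\ln m)$.

We use a binary cascade with $K=kd$, root value 0, all steps equal to 1, and no label. Its values and signs are $k\times d$ matrices. Lemma 3.2 applies with $\gamma=1$ and $\omega=2$. A leaf emits the rows of its value, scaled so that the Gram matrix of the whole stream is $\kappa NY$. Here $\kappa$ is a small constant and
$$Y=\frac1{kd\,2^H}\sum_{\text{leaves }u}z_u^Tz_u.$$
The constants in our bounds on $Y$ do not depend on the scaling.

### C.1 Planting the Directions

Given $\mathcal F_j$, use (F2) to couple $\xi_j$ with a uniform sign matrix $G_j$. Given the view, generate the matrices $G_j$ independently, each from $(\mathcal F_j,\xi_j)$ through its coupling.

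By backward induction, $G_j,\dots,G_{H-1}$ are independent and uniform given $(\mathcal F_j,G_{<j})$. Moreover, given $\mathcal G_j$, the matrices $G_{\le j}$ are independent of the rest of the view together with $G_{>j}$. Hence $G=(G_j)_j$ is a plant.

**Lemma C.1.** *The matrix $V=\sum_jG_j$ satisfies $\mathbb E\langle z_H,V\rangle\ge kdH/4$.*

*Proof.* Take $b_j$ and $E_j$ from Lemma 3.2 with a constant plant. The matrix $G_j$ is independent of $z_j$, and it is independent of $z_H$ given $\mathcal F_{j+1}$. Thus
$$\mathbb E\langle z_H,G_j\rangle=\tfrac12\mathbb E\langle\xi_j,G_j\rangle+\mathbb E\langle b_{j+1},G_j\rangle\ge\tfrac12\Big(K-\sqrt{2K\,I(\xi_j;\mathcal F_j)}\Big)-\sqrt{2KE_{j+1}}.$$
By Lemma 3.2(a,b) and Cauchy–Schwarz, the sum over $j$ is at least $KH/2-O(\sqrt{KHS})$. This is at least $KH/4$ when $C_1$ is large. $\square$

Partition the $k$ row indices into groups $I_1,\dots,I_g$ of size $r$. Let $\Psi_i$ consist of the rows $I_i$ of all the $G_j$. Choose $i$ uniformly, and from now on let $Y$ refer to the witness of $\Psi_i$. Let $Y'$ refer to a true cascade conditioned on the same end state. Its marginal law is that of an unconditioned cascade.

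### C.2 Preserving the Zipfian Spectrum

Aligning one group of rows might force other rows to align as well. The next lemma rules this out for a typical group.

**Lemma C.2.** *The expectation of $[Y]$ is $O(1)$. With probability $1-o(1)$, we have $[Y']=O(1)$ and $\|Y'\|=O(1/k)$.*

*Proof.* Fix a depth $\ell<H$. For a node $u$ of depth $j\le\ell$, let $X_u$ stack the matrices $\xi_w/\sqrt d$ over the depth-$\ell$ nodes $w$ in its subtree. Let $\rho_u$ be the Frobenius distance from $X_u$ to the set of matrices of norm at most $C_2$, for a large constant $C_2$. At depth $\ell$, each sign matrix is marginally uniform, so $\mathbb E\rho_u^2\le2ke^{-d}$ by (F4).

*Step 1: merging siblings.* Let $u$ have depth $j<\ell$ and children $u',u''$. Put $\nu=2^{\ell-j-1}$ and $\lambda=2^{-H/2}$. Let $\Pi$ project onto the eigenvectors of $X_{u'}^TX_{u'}$ with eigenvalue above $\lambda$.

Multiply the best approximations to $X_{u'}$ and $X_{u''}$ on the right by $\Pi$ and $I-\Pi$ respectively. Their row spaces become orthogonal, so their stack has norm at most $C_2$. Therefore
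$$\rho_u\le\sqrt{\rho_{u'}^2+\rho_{u''}^2}+\sqrt{\|X_{u'}(I-\Pi)\|_F^2+\|X_{u''}\Pi\|_F^2}.\tag{9}$$
Since $X_{u'}$ has rank at most $k\nu$, we have $\|X_{u'}(I-\Pi)\|_F^2\le\lambda k\nu$.

*Step 2: siblings are nearly orthogonal.* Condition on $u_j=u$. Put $\Sigma=\xi_\ell^T\xi_\ell/d$, which has trace $k$. Let $\Sigma'$ be its mean given $\mathcal G_j$ and $u_{j+1}=u'$, and define $\Sigma''$ likewise for $u''$.

In a true cascade, the two subtrees are independent given $\mathcal G_j$. Indeed, the conditioning only requires each of them to connect two prescribed states. Without conditioning, their signs are independent and uniform. Consequently
$$\mathbb E\operatorname{tr}(\Sigma'\Sigma'')=\operatorname{tr}\big((k/d)^2I\big)=k^2/d.\tag{10}$$

Let $P_i$ be the mean of $\Pi$ in the witness of $\Psi_i$, given $(\mathcal G_j,\Psi_i)$. It depends only on $\mathcal G_j$ and the rows $I_i$ of $G_{>j}$. We may therefore regard $P_1,\dots,P_g$ as functions of the original view and $G$. They are independent given $\mathcal F_{j+1}$, and $0\preceq P_i\preceq I$. Since $\Pi\preceq X_{u'}^TX_{u'}/\lambda$, their conditional means satisfy $\bar P_i\preceq(\nu/\lambda)\Sigma'$.

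In each witness, the two subtrees are independent given $(\mathcal G_j,\Psi_i)$. Averaging over $i$ and using Lemma 3.1,
$$\mathbb E\|X_{u''}\Pi\|_F^2=\nu\,\mathbb E\Big[\operatorname{tr}\Big(\Sigma\cdot\frac1g\sum_iP_i\Big)\,\Big|\,u_{j+1}=u''\Big].$$
Split $P_i=\bar P_i+(P_i-\bar P_i)$. Apply (10) to the first part. For the second, use $\operatorname{tr}(\Sigma M)\le k\|M\|$ and (F3). This gives
$$\mathbb E\|X_{u''}\Pi\|_F^2\le k\nu\Big(\frac{k\nu}{\lambda d}+O\big(\sqrt{(\ln d)/g}\big)\Big)=O(k\nu/H^4),$$
because $k\nu/(\lambda d)\le2^{-H/2}$.

By (9) and Minkowski's inequality, the quantity $(\mathbb E\sum_{u\text{ at depth }j}\rho_u^2)^{1/2}$ grows by $O(\sqrt{k2^\ell}/H^2)$ each time $j$ decreases by one. At the root,
$$(\mathbb E\rho_{u_0}^2)^{1/2}=O\big(\sqrt{k2^\ell}/H\big).\tag{11}$$

*Step 3: adding the levels.* Write $X^{(\ell)}$ for the root matrix at depth $\ell$. Each depth-$\ell$ sign matrix is added to $2^{H-\ell-1}$ leaves, and these sets of leaves are disjoint. So $Y=Z^TZ$ with
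$$Z=\sum_{\ell<H}(k2^{\ell+1})^{-1/2}\,U_\ell X^{(\ell)},$$
where each $U_\ell$ has orthonormal columns.

Replace every $X^{(\ell)}$ by its best approximation of norm at most $C_2$, and call the result $Z_1$. By (11), $\mathbb E\|Z-Z_1\|_F^2=O(1)$. The terms of $Z_1$ with $\ell<j$ have total rank at most $k(2^j-1)$. The other terms have total norm $O((k2^j)^{-1/2})$. Hence $[Z_1^TZ_1]=O(1)$ and $\|Z_1\|^2=O(1/k)$. The bound on $Y$ follows from (1) and
$$Y\preceq2Z_1^TZ_1+2(Z-Z_1)^T(Z-Z_1).$$

In a true cascade, $X^{(\ell)}$ has independent entries and at most $d$ rows. By (F4), $Z=Z_1$ with probability $1-o(1)$. This gives the bounds on $Y'$. $\square$

### C.3 Two Zipfian Matrices

The error is measured on the singular vectors of the input, so the two inputs must share many of them exactly.

**Lemma C.3.** *There is a constant $\kappa_0=\kappa_0(\eta)>0$ with the following property. Let $p\in\{0,m\}$. Suppose two streams end in the same state and have Gram matrices $C,C'$ supported on the last $d-p$ coordinates. Suppose that $C-C'$ has $s$ eigenvalues at least $\Delta>0$, and that*
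$$[C]_p,\quad[C']_p,\quad(p+s)\|C'\|\ \le\ \kappa_0N.$$
*Then a common suffix of $d$ rows makes both inputs Zipfian, with the first $p$ coordinate axes as their top directions, and one of them has error*
$$\Omega\Big(\frac\Delta{\ln d}\sum_{j\le s}\frac1{p+j}\Big).$$

*Proof.* Let $v_1,\dots,v_s$ be orthonormal eigenvectors for those eigenvalues, and let $P$ project onto their span. Extend them to an orthonormal basis $v_1,\dots,v_{d-p}$ of the last $d-p$ coordinates. Put $J=I-2P$ and
$$F=JC'J+2\big(\|C'\|P-PC'P\big)\succeq0.$$
Then $C'+F=2\|C'\|P+2(I-P)C'(I-P)$. So $v_1,\dots,v_s$ are eigenvectors of $C'+F$, and hence also of $C+F$. By (1), both matrices have $[\cdot]_p\le12\kappa_0N$.

Choose a suffix whose Gram matrix is $F+\sum_j\frac N{p+j}v_jv_j^T$ on the last $d-p$ coordinates, and is diagonal with entries $(1+\eta)N/i$ on the first $p$. By (1), the $j$-th eigenvalue of either input on the last coordinates lies between
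$$\frac N{p+j}\quad\text{and}\quad(1+\sqrt{12\kappa_0})^2\frac N{p+j}\le\Big(1+\frac\eta2\Big)\frac N{p+j},$$
for small $\kappa_0$. Both inputs are therefore Zipfian with the stated top directions.

An arbitrarily small increase in the coefficients of $v_jv_j^T$, for $j\le s$, makes their eigenvalues simple. Each such $v_j$ is then queried on both inputs and receives the same estimate. Its true values differ by at least $\Delta$, and its weight in each input is $\Omega(1/((p+j)\ln d))$. $\square$

**Proof of Theorem 3.4.** Let $\bar z$ be the average leaf value of the witness, so that $Y\succeq\bar z^T\bar z/(kd)$. Let $I=I_i$ be the chosen group, and let $Q$ project onto the span of the rows of $V_I$. Lemmas 3.1 and C.1 give $\mathbb E\langle\bar z_I,V_I\rangle\ge rdH/4$, while $\mathbb E\|V_I\|_F^2=rdH$. By Cauchy–Schwarz,
$$\mathbb E\operatorname{tr}(QY)\ge\frac{\mathbb E\|\bar z_IQ\|_F^2}{kd}\ge\frac{rH}{16k}.$$

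Each leaf value has the same marginal law as in a true cascade. By (F4) and a union bound, $\|Y\|=O(H/k)$ except with probability $e^{-\Omega(d)}$. When this holds, $\operatorname{tr}(QY)=O(rH/k)$, and always $\operatorname{tr}Y\le H^2$. So with probability $\Omega(1)$,
$$\operatorname{tr}(QY)\ge\frac{rH}{32k}\quad\text{and}\quad\|Y\|=O(H/k).\tag{12}$$
By Lemma C.2 and Markov's inequality, we can fix an outcome satisfying (12) with $[Y],[Y']=O(1)$ and $\|Y'\|=O(1/k)$.

Since $H$ is large, $\operatorname{tr}(Q(Y-Y'))\ge rH/(64k)$. The rank of $Q$ is at most $r$, and every eigenvalue of $Y-Y'$ is at most $O(H/k)$. Hence $s=\Omega(r)$ of its top $r$ eigenvalues are $\Omega(H/k)$.

For small $\kappa$, Lemma C.3 applies to $\kappa NY$ and $\kappa NY'$, with $p=0$ and $\Delta=\Omega(N\ln d/m)$. One of the completed inputs has error $\Omega(N\ln m/m)$. It has $k2^H+d\le2d$ rows. $\square$

**Proof of Theorem 3.5 for Directions.** Fix the prediction to be the first $m$ coordinate axes. Run the construction in the other $d-m$ coordinates with $g=1$, so that $r=k$. Scale the rows so that the Gram matrices are $\kappa NY/H$ and $\kappa NY'/H$.

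The proofs of (12) and of the bounds on $Y'$ do not use the value of $g$. Since $\mathbb E\operatorname{tr}Y=H/2$, Markov's inequality lets us also require $\operatorname{tr}Y=O(H)$. Then
$$[Y/H]_m\le(m\|Y\|+\operatorname{tr}Y)/H=O(1),\qquad [Y']_m\le m\|Y'\|+[Y']=O(1).$$
As above, $Y-Y'$ has $\Omega(k)$ eigenvalues of size $\Omega(H/k)$. For small $\kappa$, Lemma C.3 applies with $p=m$, $s=\Theta(m)$ and $\Delta=\Omega(N/m)$. The prediction is perfect for both completed inputs, and one of them has error $\Omega(N/(m\ln d))$. $\square$
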